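\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RLH}{R_{\mathrm{LH}}}

\title{A Short Proof of the Budget-Fidelity Trade-off\\ in Label Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In label crowdsourcing, the labels of a large dataset are inferred from the answers of
unreliable workers. Lahouti and Hassibi gave a formula for the least number of queries per
item that meets a target error probability, and derived it from Shannon's source-channel
separation theorem. In this work, the limit is proved directly, from the weak law of large
numbers and Jensen's inequality. No codebook is constructed. We take an optimal scheme,
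modify it once, and deduce achievability from the fact that the modification cannot be an
improvement. One argument covers both known and unknown worker skill levels. The published
formula is false for some non-uniform label distributions. We prove it wherever it is true,
and the same proof gives the correct limit everywhere else.
\end{abstract}

\section{Introduction}

Crowdsourcing obtains labels for a dataset by putting many small questions to people who
sometimes answer wrongly. Every question costs money. A designer therefore wants to know how
many questions per item are needed for a given accuracy, if both the questions and the
inference rule may be chosen freely.

In \cite{LH}, Lahouti and Hassibi treat the labels as a source and the workers as a noisy
channel. Their main result expresses the minimum budget as a rate-distortion function divided
by a capacity. It is stated as Theorem~2 for unknown skill levels, and as Theorem~3 for skill
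levels known at inference. For achievability and the converse they refer to the separation
theorem \cite{Shannon,EK}, so the difficulty lies in that theorem.

Several proofs of achievability are available. The textbook proof \cite{CT,EK} analyzes one
random codebook for the source and another for the channel, and concatenates them. In
\cite{KV}, a joint random code is analyzed at finite length. In \cite[Theorem~4]{LA}, Li and
Anantharam give the shortest argument known to us, by applying their Poisson matching lemma to
a codebook drawn from a Poisson process. Random codebooks also underlie the recent treatments
of lossy coding in \cite{EF,Yan}. A second family of proofs starts with Feinstein
\cite{Feinstein}, who enlarges a channel code until no further word fits. Lossy compression is
treated without random coding in \cite{CK,Ito}.

Our argument is closest to works that examine the gain from adding one element to a solution.
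In \cite[Lemma~3.2]{BF}, this gain is used to analyze a greedy channel code. In \cite{GLP}, it
gives the micro-macro inequality for quantizers. In local search for facility location
\cite{Arya}, the service cost is bounded by observing that no new facility saves more than it
costs to open. Lemma~\ref{Lexchange} below is an analogue of this last observation.

In this work, that idea is applied to an optimal joint source-channel code. Such a code has no
prescribed number of codewords, so one more can always be inserted. Its only cost is the set
of observations that it takes from the others. Comparing gain and cost yields one inequality,
which does the work of both coding theorems. We have not seen this proof elsewhere, and it is
our contribution. The other two ingredients are known, and we prove them in full: Erokhin's
test channel for Hamming distortion \cite{Erokhin}, and a converse by change of measure, which
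is an averaged form of \cite[Theorem~1]{KV}.

The statement in \cite{LH} needs one correction. It uses an expression for the
rate-distortion function outside the range where that expression is valid, and its minimum
budget can even be negative (Section~\ref{Snum}). Theorem~\ref{Tmain} gives the exact limit
for all parameters. Corollary~\ref{Cor} shows that the lower bound of \cite{LH} always holds,
and identifies exactly when it is attained.

\section{The Crowdsourcing Model}

We use the model of \cite[Sections~2 and~3.2]{LH}. Logarithms are to base $2$, $H$ is entropy,
$z_+=\max\{z,0\}$, and
$H_K(\epsilon)=H\big(1-\epsilon,\frac{\epsilon}{K-1},\dots,\frac{\epsilon}{K-1}\big)$.

\subsection{Labels: Source}

The labels $X=(X_1,\dots,X_n)$ of $n$ items are iid with distribution $p$ on $\{1,\dots,N\}$,
where $N\ge2$. Labels that never occur are discarded, and the rest are numbered so that
$p_1\ge\dots\ge p_N>0$. For a word $x$ of labels we write $p(x)=\prod_i p_{x_i}$.

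\subsection{Workers: Channel}

A query has $M\ge2$ possible answers, which we identify with $\mathbb{Z}_M$. Let
$u=(u_1,\dots,u_m)$ be the correct answers to $m$ queries. Query $j$ goes to a worker whose
skill level $\epsilon_j$ is drawn afresh from a fixed distribution on a finite subset of
$[0,1]$. The worker returns $u_j+Z_j$. Given $\epsilon_j$, the error $Z_j$ is zero with
probability $1-\epsilon_j$, and is otherwise uniform on the nonzero values. This is the
$M$-ary symmetric channel.

The skill levels are either unknown (SL-UK) or known to the crowdsourcer at inference (SL-CS).
Let $S_j$ be a constant in the first scenario and $S_j=\epsilon_j$ in the second. The pairs
$(Z_j,S_j)$ are iid and independent of $X$. The crowdsourcer sees the \emph{observation}
$V=(u_j+Z_j,S_j)_{j\le m}$, whose distribution we denote by $W(v|u)$.

Let $Q(v)=M^{-m}\sum_u W(v|u)$. Under $Q$ the answers are uniform and independent of the
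$S_j$. Hence, when the correct answers are $u$,
\begin{equation}\label{Esum}
\log\frac{W(V|u)}{Q(V)}=\sum_{j=1}^m\log\big(M\,P_{Z|S}(Z_j|S_j)\big).
\end{equation}
The summands are iid, take finitely many values, and do not depend on $u$. Their mean is
\begin{equation}\label{EC}
C=\log M-H(Z_1|S_1)=
\begin{cases}
\log M-H_M(E\epsilon) & \text{for SL-UK},\\
\log M-E\,H_M(\epsilon) & \text{for SL-CS}.
\end{cases}
\end{equation}

\subsection{Queries and Inference: Code}

A code is a pair of maps $(f,g)$. The query scheme $f$ assigns to each label word $x$ the word
$f(x)\in\mathbb{Z}_M^m$ of correct answers. The inference rule $g$ assigns a label word to
each observation. The rate, or budget, is $m/n$ queries per item.

\subsection{Fidelity and the Design Problem}

Let $d(x,y)\in[0,1]$ be the fraction of positions in which two label words differ. The error
probability of a code is $E\,d(X,g(V))$. For given $n$ and $m$ there are finitely many codes,
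so some code attains
\[
D^*(n,m)=\min_{f,g}E\,d(X,g(V)).
\]
We call such a code \emph{optimal}. A randomized code is a mixture of deterministic ones and
does no better. The minimum budget $R_{\min}(\eh)$ is the infimum of the rates $R\ge0$ for
which $\limsup_n D^*(n,\lfloor nR\rfloor)\le\eh$.

\section{Budget-Fidelity Limits}

This section first recalls the formula of \cite{LH} and the function that corrects its
numerator. It then states the limit.

\subsection{Background}

With $C$ as in (\ref{EC}), Theorems~2 and~3 of \cite{LH} assert that the target $\eh$ can be
met at every rate above, and at no rate below,
\begin{equation}\label{ELH}
\RLH(\eh)=
\begin{cases}
\big(H(p)-H_N(\eh)\big)/C & \eh\le 1-p_1,\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
Their further condition $\eh\le1-1/N$ is implied by $\eh\le1-p_1$.

As $t$ runs over $[0,p_2]$, the sum $\sum_{b\ge2}\min\{p_b,t\}$ increases strictly and
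continuously from $0$ to $1-p_1$. For $0\le D\le1-p_1$, let $t$ be the point at which the sum
equals $D$, and put
\begin{equation}\label{Erho}
r=\big(1-D,\ \min\{p_2,t\},\dots,\min\{p_N,t\}\big),\qquad \rho(D)=H(p)-H(r).
\end{equation}
At $D=1-p_1$ we have $r=p$. Setting $\rho(D)=0$ for larger $D$ thus makes $\rho$ continuous on
$[0,1]$. This is Erokhin's function \cite{Erokhin}; see also \cite{HV} and
\cite[Eqs.~(40)--(41)]{KPV}. We need only the following single-letter facts, which are checked
in Appendix~\ref{Atest}.

\begin{lemma}\label{Ltest}
Let $0<D<1-p_1$. Put $\lambda=(1-D)/t$ and $w(b|c)=\min\{p_b,t\}\,\lambda^{\one\{b=c\}}$ for
labels $b,c$. Then $\lambda>1$, and the following hold.
\begin{enumerate}
\item[(i)] $\sum_b w(b|c)\le1$ for every $c$.
\item[(ii)] For some distribution $q$, the numbers $q(c)w(b|c)$ are the probabilities
$P(B=b,B'=c)$ of a pair of labels with $B\sim p$ and $P(B\ne B')=D$.
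\item[(iii)] Every pair of labels $(B,B')$ with $B\sim p$ satisfies
\[
E\log\frac{w(B|B')}{p_B}=\rho(D)+\big(D-P(B\ne B')\big)\log\lambda .
\]
\end{enumerate}
\end{lemma}

In particular, $\rho(D)$ is the mutual information of the pair in (ii), so it is nonnegative.

\subsection{The Minimum Budget}

The next theorem covers both scenarios. Its proof is in Appendix~\ref{Amain}.

\begin{theorem}\label{Tmain}
Consider SL-UK or SL-CS, with $C$ given by (\ref{EC}). Let $\eh\in[0,1]$ and $R\ge0$.
\begin{enumerate}
\item[(a)] If $RC>\rho(\eh)$, then $\limsup_n D^*(n,\lfloor nR\rfloor)\le\eh$. The inequality
is strict when $\eh>0$, so the target is then met for all large $n$.
\item[(b)] If $RC<\rho(\eh)$, then $\inf\{D^*(n,m):n\ge1,\ m\le nR\}>\eh$.
\end{enumerate}
In particular, $R_{\min}(\eh)=\rho(\eh)/C$ whenever $C>0$.
\end{theorem}

For $\eh\ge1-p_1$ no queries are needed at all, since one may always output label $1$. The
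relation to (\ref{ELH}) is as follows, and is proved in Appendix~\ref{Acor}.

\begin{corollary}\label{Cor}
Let $C>0$. Then $R_{\min}(\eh)\ge\RLH(\eh)$, with equality if and only if $\eh\le(N-1)p_N$ or
$\eh>1-p_1$. In particular, (\ref{ELH}) is exact for every $\eh$ when the labels are binary or
uniformly distributed.
\end{corollary}

The spammer-hammer pool of \cite{LH} is the case where $\epsilon=0$ with some probability
$\theta$ and $\epsilon=1-1/M$ otherwise. Under SL-CS it has $C=\theta\log M$, which gives
Corollary~1 of that paper as well.

\section{The Exchange Argument}

Here we state the inequality behind achievability and compare it with earlier methods. A
numerical example then illustrates the correction to (\ref{ELH}).

\subsection{Performance of an Optimal Code}

Choose a label word $y$, an answer word $u$ and a set $T$ of observations. Change a given code
so that it infers $y$ whenever the observation lies in $T$, and let every label word that
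stands to gain switch to $u$. If the code was optimal, the total gain cannot exceed the harm
done to the other label words. The next lemma records this, and is proved in
Appendix~\ref{Aexchange}.

\begin{lemma}\label{Lexchange}
Let $(f,g)$ be an optimal code, let $V$ be its observation, and let
$e(x)=E[d(x,g(V))\mid X=x]$. For all $y$, $u$ and $T$,
\[
\sum_x p(x)\,\big(e(x)-d(x,y)-W(T^c|u)\big)_+\ \le\ P(V\in T).
\]
\end{lemma}

Three points explain how the lemma is used and what it saves.

(i) We take $T$ to be a set of likely observations under $u$. For a suitable $u$, the right
side is then at most about $2^{-mC}$. Averaging over $y$, and passing from an independent pair
of words to the correlated pair of Lemma~\ref{Ltest}, costs a factor of about $2^{n\rho(D)}$.
So the optimal error is at most about $D$ once $mC$ exceeds $n\rho(D)$.
Equation~(\ref{Efinal}) is the precise statement.

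(ii) Proofs by separation, whether random or greedy, build two codes, control the size and the
error of each, and join them. The proof in \cite{LA} builds one code, but needs a Poisson
process, the mapping theorem and the matching lemma. Its conclusion bounds the probability of
excess distortion in terms of the mass of a distortion ball. One must still estimate that mass
and pass to average distortion. The present proof has none of these steps. It involves only
finite sums, and it uses the distortion only through its range and its mean.

(iii) The saving does not come from the symmetry of the workers or from Hamming distortion.
Appendix~\ref{Ageneral} gives the same argument for any finite source and channel. We do not
obtain the optimal second-order terms of \cite{KV,LA}, which Theorem~\ref{Tmain} does not
require.

\subsection{Numerical Results}\label{Snum}

Table~\ref{Tab} compares the two formulas for $p=(0.45,0.45,0.1)$. They agree up to
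$\eh=(N-1)p_N=0.2$. The last column refutes (\ref{ELH}) without using Theorem~\ref{Tmain}. At
$\eh=0.5$, rate zero lies above $\RLH$. Yet with no queries, every inference rule has error
probability at least $1-p_1=0.55$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
$\eh$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.5$\\
\midrule
$C\,\RLH(\eh)$ & $0.800$ & $0.447$ & $0.188$ & $-0.002$ & $-0.131$\\
$C\,R_{\min}(\eh)$ & $0.800$ & $0.447$ & $0.212$ & $0.074$ & $0.008$\\
\bottomrule
\end{tabular}
\caption{The published and the exact limit, in bits per item.}\label{Tab}
\end{table}

\newpage
\appendix
\noindent{\bf Appendixes}

\section{Proof of Lemma \ref{Ltest}}\label{Atest}

We have $0<t<p_2\le p_1<1-D$, so $\lambda>1$. Write $a_b=\min\{p_b,t\}$. Then $a_1=t$ and
$\sum_b a_b=D+t$. Put
\[
s=\sum_b(p_b-a_b)=1-D-t=(\lambda-1)t>0,
\]
and note that $a_b=t$ whenever $p_b\ne a_b$.

(i) The sum equals $D+t+(\lambda-1)a_c\le D+t+s=1$.

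(ii) Take $q(c)=(p_c-a_c)/s$. Then $q(c)w(b|c)=q(c)a_b+\one\{b=c\}(p_b-a_b)$, and the sum of
this over $c$ is $p_b$. The mass of the diagonal is $\sum_c q(c)\lambda t=1-D$.

(iii) The expectation equals $H(p)+\sum_b p_b\log a_b+P(B=B')\log\lambda$, and
\begin{align*}
\sum_b p_b\log a_b&=\sum_b a_b\log a_b+s\log t\\
&=\sum_{b\ge2}a_b\log a_b+(1-D)\log t=-H(r)-(1-D)\log\lambda .
\end{align*}
Substitution gives the claim. \hfill$\square$

\section{Proof of Lemma \ref{Lexchange}}\label{Aexchange}

Let $\phi(x)=\big(e(x)-d(x,y)-W(T^c|u)\big)_+$. Define a code with the same $n$ and $m$ by
\[
f'(x)=\begin{cases}u&\phi(x)>0,\\ f(x)&\phi(x)=0,\end{cases}
\qquad
g'(v)=\begin{cases}y&v\in T,\\ g(v)&v\notin T,\end{cases}
\]
and let $e'(x)$ be its error given $X=x$. Recall that $0\le d\le1$. If $\phi(x)>0$, the new
code outputs $y$ unless the observation misses $T$, so
$e'(x)\le d(x,y)+W(T^c|u)=e(x)-\phi(x)$. If $\phi(x)=0$, the two codes agree unless the
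observation hits $T$, so $e'(x)\le e(x)+W(T|f(x))$. In both cases
\[
e'(x)-e(x)\le W(T|f(x))-\phi(x).
\]
Average over $x$ with weights $p(x)$. The left side becomes nonnegative, by optimality. The
right side becomes $P(V\in T)-\sum_x p(x)\phi(x)$. \hfill$\square$

\section{Proof of Theorem \ref{Tmain}}\label{Amain}

Fix $0<D<1-p_1$. Extend $w$ and $q$ from Lemma~\ref{Ltest} to words by taking products over
the $n$ positions.

\paragraph{Achievability.}
Suppose that $\rho(D)<RC$, and choose $\rho(D)<\tau<\sigma<RC$. Take an optimal code with
$m=\lfloor nR\rfloor$, and let $V$ and $e$ be as in Lemma~\ref{Lexchange}. Put
\[
T_u=\{v:W(v|u)>2^{n\sigma}Q(v)\}.
\]
By (\ref{Esum}), the number $\eta_n=W(T_u^c|u)$ does not depend on $u$, and $\eta_n\to0$ by
the weak law of large numbers. Since $Q(v)$ is the average of $W(v|u)$ over $u$, each $v$ lies
in $T_u$ for at most a fraction $2^{-n\sigma}$ of the words $u$. Hence some $u$ has
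$P(V\in T_u)\le2^{-n\sigma}$. For the function
$\phi(x,y)=(e(x)-d(x,y)-\eta_n)_+\in[0,1]$, Lemma~\ref{Lexchange} now gives
\begin{equation}\label{Egain}
\sum_x p(x)\phi(x,y)\le2^{-n\sigma}\qquad\text{for every }y.
\end{equation}
Let $(X,Y)$ have distribution $q(y)w(x|y)$. By Lemma~\ref{Ltest}(ii), $E\,e(X)=D^*(n,m)$ and
$E\,d(X,Y)=D$. Let $\delta_n$ be the probability of the event $w(X|Y)>2^{n\tau}p(X)$. By
Lemma~\ref{Ltest}(iii) and the weak law, $\delta_n\to0$. Bounding $\phi$ by $1$ on this event,
and $w(x|y)$ by $2^{n\tau}p(x)$ off it, we obtain
\begin{equation}\label{Efinal}
\begin{aligned}
D^*(n,m)-D-\eta_n\le E\,\phi(X,Y)
&\le\delta_n+2^{n\tau}\sum_y q(y)\sum_x p(x)\phi(x,y)\\
&\le\delta_n+2^{-n(\sigma-\tau)}.
\end{aligned}
\end{equation}
Thus $\limsup_n D^*(n,\lfloor nR\rfloor)\le D$.

\paragraph{Converse.}
Let $(f,g)$ be any code with error probability $D'\le D$, and put
\[
L=\frac{w(X|g(V))}{p(X)}\cdot\frac{Q(V)}{W(V|f(X))}.
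\]
The denominator is the joint probability of $(X,V)$. So Lemma~\ref{Ltest}(i) gives
$EL\le\sum_vQ(v)\sum_x w(x|g(v))\le1$. By Jensen's inequality, Lemma~\ref{Ltest}(iii) at each
position, and (\ref{Esum}),
\[
0\ge E\log L=n\rho(D)+n(D-D')\log\lambda-mC\ge n\rho(D)-mC .
\]
Thus, if $RC<\rho(D)$, every code with $m\le nR$ has error probability above $D$.

\paragraph{Choice of $D$.}
Recall that $\rho$ is continuous. For (a), take $D$ slightly below $\min\{\eh,1-p_1\}$ if
$\eh>0$, and let $D\downarrow0$ if $\eh=0$. In (b), $\rho(\eh)>RC\ge0$ forces $\eh<1-p_1$, and
we take $D$ slightly above $\eh$. \hfill$\square$

\section{Proof of Corollary \ref{Cor}}\label{Acor}

For $\eh>1-p_1$ both rates are zero. Otherwise take $D=\eh$ in (\ref{Erho}), so that
$C(R_{\min}-\RLH)=H_N(\eh)-H(r)$. Among distributions with first entry $1-\eh$, the largest
entropy is $H_N(\eh)$, and it is attained exactly when the other entries are equal. The other
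entries of $r$ range from $r_2=t$ down to $r_N=\min\{p_N,t\}$. They are equal exactly when
$t\le p_N$, that is, when $\eh\le(N-1)p_N$. For binary or uniform labels, $(N-1)p_N=1-p_1$.
\hfill$\square$

\section{Other Sources and Channels}\label{Ageneral}

This appendix is not needed for Theorem~\ref{Tmain}. The proof of Lemma~\ref{Lexchange} is
valid for any source $p$, channel $W$ and distortion $d\in[0,1]$ on finite alphabets. Let
$(X,Y)$ be any pair with $X\sim p$. Let $U$ be any random channel input, and let its output
$V'$ have distribution $Q$. Write $\imath$ for the logarithm of the ratio of a joint
distribution to the product of its marginals. Then, for all real $\alpha$ and $\beta$, the
least expected distortion $D^*$ of a code satisfies
\[
D^*\le E\,d(X,Y)+P\big(\imath(X;Y)>\alpha\big)+P\big(\imath(U;V')\le\beta\big)
+2^{\alpha-\beta}.
\]
To see this, put $T_u=\{v:W(v|u)>2^\beta Q(v)\}$, so that $P(v\in T_U)\le2^{-\beta}$ for every
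$v$. Apply Lemma~\ref{Lexchange} with $T=T_u$, and average over the distribution of $U$. By
convexity of $z\mapsto z_+$, this gives (\ref{Egain}) with $\beta$ in place of $n\sigma$ and
$P(\imath(U;V')\le\beta)$ in place of $\eta_n$. The computation (\ref{Efinal}), with $\alpha$
in place of $n\tau$, gives the bound. For product distributions, the weak law turns it into
the direct part of Shannon's source-channel theorem \cite{Shannon}.

\end{document}
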